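# Convergence and Divergence of Excessive Gap Iterates for Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The excessive gap method of Zhang, Saha and Vishwanathan trains a max-margin Markov network (M³N) by accelerated entropic updates, and its duality gap after $k$ iterations is $O(1/k^2)$. Since the dual can have many solutions, this bound does not tell us whether the dual iterates converge or which solution they select. We show that the answer depends on smoothness of the regularizer, an assumption which the gap bound does not need. If the regularizer has a Lipschitz gradient, the iterates converge to the dual solution of maximum entropy. For the usual squared norm their distance to it is $O(1/k^2)$ on every instance, and under strict complementarity an auxiliary sequence of the method converges geometrically. For a general strongly convex regularizer, the iterates and even their node marginals can oscillate forever. Hence the recently established point convergence of Nesterov's method does not extend to accelerated entropic mirror descent, even on a finite dimensional simplex.

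## 1 Introduction

In structured prediction we are given $n$ examples and a finite label space $\mathcal Y$. Each example $i$ and label $y$ carry a loss $\ell^i_y$ and a feature difference $\psi^i_y\in\mathbb R^p$. An M³N [17] is trained by minimizing

$$J(w)=f(w)+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y}\{\ell^i_y-\langle w,\psi^i_y\rangle\},\tag{1}$$

usually with $f=\frac\lambda2\|\cdot\|^2$. The dual problem is to maximize

$$D(\alpha)=\langle\ell,\alpha\rangle-f^\star(\Psi\alpha),\qquad \Psi\alpha:=\sum_{i,y}\alpha^i_y\psi^i_y,\tag{2}$$

over $\mathcal S^n=\{\alpha\ge0:\sum_y\alpha^i_y=1/n\text{ for all }i\}$.

Zhang, Saha and Vishwanathan [20] extended Nesterov's excessive gap technique for strongly convex problems [16] to Bregman projections. With the entropy as prox-function they obtain $J(w_k)-D(\alpha_k)=O(1/k^2)$ while exploiting the graphical model on $\mathcal Y$. Their general theorem requires $f$ to be strongly convex, and explicitly allows it to be nonsmooth.

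They also observe that $\alpha_k$ is a mixture of factorized distributions and need not factorize itself. Now $D$ sees only $p+1$ linear statistics of this mixture, so the gap leaves most of it uncontrolled. We ask: *does the mixture converge, and if so, to what?*

The corresponding Euclidean question took decades to resolve. Chambolle and Dossal [6] proved convergence of accelerated iterates under extra damping. Convergence for Nesterov's original method was proved in 2025 by Jang and Ryu [13] and by Boţ, Fadili and Nguyen [5].

For entropic updates without acceleration, convergence follows from Bauschke, Bolte and Teboulle [3]; see Chen and So [8] for recent work on such iterates. Bolte and Pauwels [4] made unaccelerated mirror descent diverge, but with a specially constructed prox-function. Maximum entropy limits are familiar from exponential penalty paths [9]. Gunasekar et al. [11] identify the limits of mirror descent with dual momentum, assuming that it converges to a solution.

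To our knowledge, point convergence has not been settled for the accelerated entropic scheme [1, 15, 19], of which the method of [20] is an instance. Table 1 summarizes the situation.

| Method | Geometry | Objective | Iterates |
|---|---|---|---|
| Nesterov's method [5, 13] | Euclidean | smooth convex | converge |
| Mirror descent [3] | entropy | smooth convex | converge |
| Excessive gap, Theorem 3 | entropy | (2), $\nabla f$ Lipschitz | converge to the maximum entropy solution |
| Excessive gap, Theorem 4 | entropy | (2), $f=\frac\lambda2\Vert\cdot\Vert^2$ | distance $O(1/k^2)$ to that solution |
| Excessive gap, Theorem 5 | entropy | (2), $f$ strongly convex | **can diverge** |

*Table 1: Convergence of iterates. In every row the function being optimized has a Lipschitz gradient.*

Our main result is the last row. It uses the ordinary entropy, the uniform starting point and the exact step sizes of [20]. The convergence statements in the table require no nondegeneracy assumption, and they cover limits on the boundary of $\mathcal S^n$.

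Section 2 rewrites the method as an averaging scheme. Section 3 gives the convergence results, Section 4 constructs the divergent example, and Section 5 explains the contrast with the Euclidean case. Technical proofs are in the appendix.

## 2 Excessive Gap Technique as an Averaging Scheme

Throughout, $f:\mathbb R^p\to\mathbb R$ is $\rho$-strongly convex in the Euclidean norm. We call a function $M$-l.c.g. if its gradient is $M$-Lipschitz. By Fenchel duality [12, Chapter X, Theorems 4.2.1 and 4.2.2], $f^\star$ is $(1/\rho)$-l.c.g., and it is $(1/M)$-strongly convex if $f$ is $M$-l.c.g.

Let $G=\max_{i,y}\|\psi^i_y\|>0$ and $L=G^2/\rho$. Define

$$w(\alpha)=\nabla f^\star(\Psi\alpha),\qquad \alpha_\mu(w)^i_y\propto\exp\big((\ell^i_y-\langle w,\psi^i_y\rangle)/\mu\big),$$

where $\propto$ means that each example is normalized to have mass $1/n$.

**Algorithm 1** (Excessive gap minimization with the entropy [20]). For $k\ge1$ let $\tau_k=\frac2{k+3}$ and $\mu_k=\frac{6L}{(k+1)(k+2)}$. Let $\alpha_0$ be uniform, $w_1=w(\alpha_0)$ and $\alpha_1=\alpha_{\mu_1}(w_1)$. For $k=1,2,\dots$:

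1. $\hat\alpha_k=(1-\tau_k)\alpha_k+\tau_k\alpha_{\mu_k}(w_k)$.
2. $w_{k+1}=(1-\tau_k)w_k+\tau_kw(\hat\alpha_k)$.
3. $\tilde\alpha_k\propto\alpha_{\mu_k}(w_k)\exp(\tau_k\nabla D(\hat\alpha_k)/\mu_{k+1})$, entrywise.
4. $\alpha_{k+1}=(1-\tau_k)\alpha_k+\tau_k\tilde\alpha_k$.

We measure *time* by $s_k=1/\mu_k$, with $s_0=0$. Put $a_k=s_{k+1}-s_k$ and $\tau_0=1$. Then $a_0=1/L$ and $a_k=(k+2)/(3L)$ for $k\ge1$, so

$$\tau_k=\frac{a_k}{s_{k+1}},\qquad \frac{s_{k+1}}{2L}\le a_k^2\le\frac{s_{k+1}}L,\qquad a_k\le a_{k+1}\le2a_k.\tag{3}$$

Let $z_k=\alpha_{\mu_k}(w_k)$ and $z_0=\hat\alpha_0=\alpha_0$. Write

$$x_k=\Psi\alpha_k,\qquad v_k=\Psi z_k,\qquad u_k=\Psi\hat\alpha_k,\qquad g_k=\nabla f^\star(u_k).$$

**Lemma 1.** *We have $\tilde\alpha_k=z_{k+1}$ and $s_k\alpha_k=\sum_{l<k}a_lz_{l+1}$. For $k\ge0$, with $w_0:=0$,*

$$s_{k+1}w_{k+1}=s_kw_k+a_kg_k,\qquad s_{k+1}u_k=s_kx_k+a_kv_k,\qquad s_{k+1}x_{k+1}=s_kx_k+a_kv_{k+1}.\tag{4}$$

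*Proof.* Multiplying steps 2 and 1 by $s_{k+1}$ gives the first two identities. Since $\nabla D(\hat\alpha_k)=\ell-\Psi^\top g_k$, step 3 gives $\tilde\alpha_k\propto\exp(s_{k+1}\ell-\Psi^\top(s_kw_k+a_kg_k))$, which is $z_{k+1}$. Step 4 gives the rest. The case $k=0$ is the initialization. ∎

Thus $\alpha_k$ is the time average of the Gibbs distributions $z_1,\dots,z_k$.

## 3 Convergence for Max-Margin Markov Networks

In this section $f$ is $M$-l.c.g., and constants may depend on the instance.

### 3.1 The Limit

Let $w^*$ minimize $J$ and put $u^*=\nabla f(w^*)$. Let $r^i_y\ge0$ be the amount by which $\ell^i_y-\langle w^*,\psi^i_y\rangle$ falls short of its maximum over $y$. By the optimality conditions, the dual solutions form the polytope

$$\mathcal A=\{\alpha\in\mathcal S^n:\ \Psi\alpha=u^*,\ \langle r,\alpha\rangle=0\}.$$

Let $\alpha^\dagger$ be its point of maximum entropy, and let $S$ be the support of $\alpha^\dagger$. Because the entropy has infinite slope at zero, $S$ contains the support of every point of $\mathcal A$. Let $\omega(\alpha)$ denote the mass of $\alpha$ outside $S$. We center the variables:

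$$\bar x_k=x_k-u^*,\quad\bar v_k=v_k-u^*,\quad\bar u_k=u_k-u^*,\quad\bar g_k=g_k-w^*,\quad\kappa_k=\mathrm{KL}(\alpha^\dagger\|z_k).$$

**Lemma 2.** *(a) For all $\alpha\in\mathcal S^n$, $\ \omega(\alpha)\le C(\|\Psi\alpha-u^*\|+\langle r,\alpha\rangle)$.*

*(b) There is a linear map $B$ such that, whenever $\kappa_k\le\kappa_0$,*

$$\kappa_k+\|z_k-\alpha^\dagger-B\bar v_k\|_1\le C\big(\omega(z_k)+\|\bar v_k\|^2\big).$$

*Proof.* See Appendix A. ∎

**Theorem 3** (Maximum entropy limit). *If $f$ is strongly convex and l.c.g., then $z_k\to\alpha^\dagger$ and $\alpha_k\to\alpha^\dagger$.*

*Proof.* We follow the usual energy argument [1, 19], keeping two terms that are normally discarded. Up to a constant for each example, $\log z_{k+1}-\log z_k=-a_k(r+\Psi^\top\bar g_k)$. Pairing this with $z_{k+1}-\alpha^\dagger$ gives the three point identity [7]

$$\kappa_{k+1}-\kappa_k+\mathrm{KL}(z_{k+1}\|z_k)=-a_k\langle r,z_{k+1}\rangle-a_k\langle\bar g_k,\bar v_{k+1}\rangle.$$

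Pinsker's inequality gives $\mathrm{KL}(z_{k+1}\|z_k)\ge\|v_{k+1}-v_k\|^2/(2G^2)$. By (3),

$$\kappa_{k+1}-\kappa_k\le-a_k\langle r,z_{k+1}\rangle-a_k\langle\bar g_k,\bar v_{k+1}\rangle-\frac{a_k^2\|v_{k+1}-v_k\|^2}{2\rho s_{k+1}}.\tag{5}$$

Let $R(x)=f^\star(u^*+x)-f^\star(u^*)-\langle w^*,x\rangle$. Then $R(x)\ge\|x\|^2/(2M)$ and $\nabla R(\bar u_k)=\bar g_k$. Since $x_{k+1}-u_k=\tau_k(v_{k+1}-v_k)$, smoothness of $R$ and (4) yield

$$\begin{aligned}s_{k+1}R(\bar x_{k+1})\le{}&s_k\big[R(\bar u_k)+\langle\bar g_k,\bar x_k-\bar u_k\rangle\big]+a_k\big[R(\bar u_k)-\langle\bar g_k,\bar u_k\rangle\big]\\&+a_k\langle\bar g_k,\bar v_{k+1}\rangle+\frac{a_k^2\|v_{k+1}-v_k\|^2}{2\rho s_{k+1}}.\end{aligned}$$

By strong convexity, the first bracket is at most $R(\bar x_k)-\tau_k^2\|v_k-x_k\|^2/(2M)$. The second is at most $R(0)=0$. Adding (5) shows that $E_k=s_kR(\bar x_k)+\kappa_k$ satisfies

$$E_{k+1}+a_k\langle r,z_{k+1}\rangle+\frac{s_k\tau_k^2}{2M}\|v_k-x_k\|^2\le E_k,\qquad E_0=\kappa_0.\tag{6}$$

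Hence $\kappa_k\le\kappa_0$, $\bar x_k\to0$ and $\langle r,z_k\rangle\to0$. Since $s_k\tau_k^2\ge1/(4L)$ for $k\ge1$, we also get $v_k-x_k\to0$, so $\bar v_k\to0$. Lemma 2 now gives $\omega(z_k)\to0$ and $\kappa_k\to0$. Thus $z_k\to\alpha^\dagger$, and the averages $\alpha_k$ have the same limit. ∎

### 3.2 Rates of Convergence

An instance is *strictly complementary* if some dual solution gives positive mass to every pair $(i,y)$ with $r^i_y=0$.

**Theorem 4** (Rates for the iterates). *Let $f=\frac\lambda2\|\cdot\|^2$ and $\rho=\lambda$.*

*(a) On every instance, each of $\|\alpha_k-\alpha^\dagger\|_1$, $\mathrm{KL}(\alpha^\dagger\|z_k)$ and $\|w(\alpha_k)-w^*\|$ is $O(1/k^2)$. Moreover $\|w_k-w^*\|=O(\log k/k^2)$.*

*(b) If $\alpha^\dagger$ has a zero entry, then $\|\alpha_k-\alpha^\dagger\|_1=\Theta(1/k^2)$. If $r\ne0$, the dual gap of $\alpha_k$ is $\Theta(1/k^2)$. The logarithm in (a) cannot be removed in general.*

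*(c) On a strictly complementary instance there is $q<1$ such that*

$$\|z_k-\alpha^\dagger\|_1=O(q^k),\qquad J(w(z_k))-D(z_k)=O(q^k).$$

*Proof.* See Appendix B. ∎

For comparison, the gap bound and strong convexity give only $\|w_k-w^*\|=O(1/k)$. Parts (b) and (c) show that the intermediate distribution $\tilde\alpha_k=z_{k+1}$ can be exponentially more accurate than the output $\alpha_k$. Its marginals are already computed in each iteration, so its duality gap can be monitored as well.

## 4 Divergence for a General Strongly Convex Regularizer

**Theorem 5** (Divergence). *There are an instance with one example on a graphical model with $101$ nodes, and a $\frac15$-strongly convex regularizer $f:\mathbb R^{101}\to\mathbb R$, such that the iterates of Algorithm 1 satisfy*

$$\liminf_{k\to\infty}\alpha_k(y_2=0)\le0.33<\tfrac13=\limsup_{k\to\infty}\alpha_k(y_2=0).$$

Here $-D$ is convex with a Lipschitz gradient, and the duality gap is still $O(1/k^2)$. Thus $\alpha_k$ has at least two distinct optimal cluster points.

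### 4.1 Basics

The nodes are $0,1,\dots,100$ and there are no edges. Node 1 has seven states, carrying the values $-1,0,0,1,1,1,1$. Every other node has three states, with values $-1,0,1$. Let $\psi_y$ be the vector of values of $y$, and let $\ell=0$. Then $G^2=101$ and $L=505$.

From now on superscripts on vectors denote coordinates. Put

$$\theta_k=(\log2)e_1-s_kw_k,\qquad K(t)=\log\frac{1+2\cosh t}3.$$

Under $z_k$ the nodes are independent, and node $j$ has value $y$ with probability proportional to $e^{y\theta_k^j}$. The multiplicities at node 1 account for the shift by $\log2$. Therefore

$$\theta_{k+1}=\theta_k-a_kg_k,\qquad v_k^j=K'(\theta_k^j).\tag{7}$$

The function $K$ is even, $0<K''\le1$, and $K'(t)=\frac23t+O(t^3)$. From (4),

$$s_{k+2}u_{k+1}=s_{k+1}u_k+a_{k+1}v_{k+1}+a_k(v_{k+1}-v_k).\tag{8}$$

We think of $u$ as position, $\theta$ as momentum, $v$ as velocity and $-g$ as force. Three consequences of (4) and (8) will be used repeatedly.

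- Both $u_{k+1}-u_k$ and $u_k-x_k$ are $O(\tau_k)$.
- If $g_k^j=0$, then $u^j$ moves a fraction $\tau_{k+1}$ of the way towards $v^j$.
- For $k\ge l$, both $x_k$ and $u_k$ are convex combinations of $x_l,v_l,\dots,v_k$.

We call coordinates $1,\dots,100$ *balls* and index them cyclically, so ball $j+100$ is ball $j$. Coordinate 0 is a *timer*.

In stage $j$, ball $j$ bounces on a floor under weak gravity. Its position stays near zero, but its momentum does not. This lowers the average probability $1/(1+2\cosh\theta^j)$ of the value 0. At the end of the stage, a collision passes almost all of its energy to the next ball, which bounces under weaker gravity. These handovers let the forces vanish fast enough for a smooth objective, while the total loss of energy remains small.

### 4.2 The Trajectory

Fix a large $T_0$ and define

$$\varepsilon_j=T_j^{-1/40},\qquad T_{j+1}=T_j/\varepsilon_j,\qquad H_j=T_j\varepsilon_j^2,\qquad \delta_j=T_j\varepsilon_j^9.$$

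Thus $\varepsilon_{j+1}=\varepsilon_j^{41/40}$.

In this section and in Appendices C and D, the constants $c,C>0$ and those in $O(\cdot)$ are independent of $j$ and $T_0$. The symbol $o(1)$ means $O(\varepsilon_j^c)$. For any fixed $c>0$, taking $T_0$ large makes $\sum_j4^j\varepsilon_j^c$ as small as we wish.

Let $\chi_d$ be the smoothed hinge that vanishes on $(-\infty,0]$ and has derivative $\min\{t,1/d\}$ at $t>0$. It is convex, nonnegative and 1-l.c.g. Define

$$N_j(u)=\underbrace{\chi_{H_j}(u^j-\varepsilon_j^3)}_{\text{gravity}}+\underbrace{\chi_{\delta_j}(-u^j-b_j)}_{\text{floor}}+\underbrace{\chi_{\delta_{j-1}}(\pi_j(u))}_{\text{collision}}.\tag{9}$$

For $j=1$ we omit the collision term and set $b_1=\varepsilon_0^5/3$. The other numbers $b_j$ and the affine functions $\pi_j$ are specified below.

Stage $j$ consists of the steps $k_{j-1}\le k<k_j$, where $k_0=0$. During it we run (4) and (7) with

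$$g_k=\nabla h_j(u_k),\qquad h_j=N_j+A_j,$$

where $A_j$ is affine.

**End of a stage.** Let $k_j$ be the first index with $s_k\ge T_j$ and $u^j_k\le-b_j+\varepsilon_j^8<u^j_{k-1}$. Then set

$$b_{j+1}=-u^{j+1}_{k_j}+\varepsilon_j^8,\qquad \pi_{j+1}(u)=-(1+\varepsilon_j^4)(u^j-u^j_{k_j})-(u^{j+1}-u^{j+1}_{k_j}).\tag{10}$$

**The affine part.** With $\Delta_j=s_{k_j}-s_{k_{j-1}}$, let

$$\nabla A_j=\frac1{\Delta_j}\Big(2^{-j}e_0+\varepsilon_j^5e_{j+1}+\theta^{j-2}_{k_{j-1}}e_{j-2}\Big),\tag{11}$$

omitting the last term for $j\le2$. The three terms drive the timer, move the next ball slowly towards the collision, and bring ball $j-2$ exactly to rest. They act on coordinates that do not occur in $N_j$. Hence $k_j$ is determined before $A_j$ is chosen, and the definition is not circular.

The constant terms of the $A_j$ do not affect the trajectory. We fix them by requiring $A_1(0)=0$, and $A_j=A_{j+1}$ at the point $\frac12(u_{k_j-1}+u_{k_j})$.

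An *arc* is a maximal run of steps on which the gravity term is positive. A *collision* is such a run for the collision term.

**Lemma 6** (Motion). *Let $T_0$ be large and $j\ge1$, and write $\varepsilon=\varepsilon_j$. Stage $j$ ends at time $s_{k_j}=T_j(1+O(\varepsilon^2))$, and the following hold.*

*(a) Approach. In stages $j-12,\dots,j-1$ we have $|u^{j+1}|\le\varepsilon^{20}$. In stage $j$ we have $u^{j+1}\le C\varepsilon^{15}$, and $u^{j+1}\ge-\varepsilon^5/5$ until time $T_j/2$. After that time, $u^{j+1}$ decreases by at least $c\varepsilon^5\tau_k$ per step, reaching $u^{j+1}_{k_j}=-(\frac13+o(1))\varepsilon^5$.*

*(b) Bouncing. The arcs of stage $j$ each last time at least $H_j$, and together fill a fraction $1-o(1)$ of $[0,s_{k_j}]$. For a fraction at least $\frac12-o(1)$ of each arc, $|\theta^j|\ge0.3$. In stage $j$ we have $u^j\ge-b_j-C\varepsilon^7$, and $u^j\ge-b_j-C\varepsilon^9$ after time $T_j/2$. From the start of the last arc until $k_j$ we have $u^j\ge u^j_{k_j}$. If $j\ge2$, then $|u^j|\le C\varepsilon$ throughout the stage.*

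*(c) Retirement. Stage $j+1$ contains exactly one collision, which occurs at its start and lasts time $O(\delta_j)$. After it $0\le\theta^j\le C\varepsilon^4$, and $\theta^j=0$ in stages $j+3,\dots,j+98$. In stages $j+1,\dots,j+98$ we have $-b_j\le u^j\le C\varepsilon^4$, and also $u^j\ge u^j_{k_j}+c\varepsilon^6$ once $s_k\ge s_{k_j}+H_j$.*

*Proof.* See Appendix C. ∎

### 4.3 From the Trajectory to a Regularizer

So far each stage has its own objective. The timer ensures that this objective dominates all the others at the points where it is used.

**Lemma 7** (Separation). *If $k$ lies in stage $j$, $i\ne j$ and $m=\min\{i,j\}$, then*

$$h_j(u_k)-h_i(u_k)\ge c\,4^{-m}T_m^{-3/2}.$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 5.* For $k$ in stage $j$ put $F_k=h_j(u_k)$. We claim that for all $k,l$,

$$F_l\ge F_k+\langle g_k,u_l-u_k\rangle+\tfrac1{10}\|g_k-g_l\|^2.\tag{12}$$

Within one stage this holds because $h_j$ is convex and 5-l.c.g. on $\mathbb R^{101}$.

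Suppose $k$ lies in stage $i$ and $l$ in stage $j\ne i$, and let $m=\min\{i,j\}$. Convexity gives $h_i(u_l)\ge F_k+\langle g_k,u_l-u_k\rangle$. Also

$$\|g_k-g_l\|^2\le C\delta_{m-1}^{-2}=CT_m^{-62/41}.$$

Since $62/41>3/2$, Lemma 7 gives (12) when $T_0$ is large.

We now use the construction underlying smooth convex interpolation [2, 18]:

$$f(w)=\sup_{l\ge0}\Big\{\langle w,u_l\rangle-F_l+\tfrac1{10}\|w-g_l\|^2\Big\}.$$

The sequences $u_l$ and $g_l$ are bounded. So is $F_l$, since $|A_{j+1}(0)-A_j(0)|\le C/T_j$. Hence $f$ is finite. It is $\frac15$-strongly convex, because $f-\frac1{10}\|\cdot\|^2$ is a supremum of affine functions.

By (12), the supremum at $w=g_k$ is attained at $l=k$. Thus $u_k\in\partial f(g_k)$, that is, $\nabla f^\star(u_k)=g_k$. By induction on $k$, Algorithm 1 with this $f$ follows the constructed trajectory.

Finally, Lemma 1 gives

$$\alpha_k(y_2=0)=\frac1{s_k}\sum_{l<k}\frac{a_l}{1+2\cosh(\langle e_2,\theta_{l+1}\rangle)}\le\frac13.$$

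Take $k=k_j$. If $j\equiv50\pmod{100}$, ball 2 has zero momentum throughout stage $j$, so the marginal is $\frac13-o(1)$. If $j\equiv2\pmod{100}$, Lemma 6(b) bounds the marginal by

$$\frac12\Big(\frac13+\frac1{1+2\cosh0.3}\Big)+o(1)<0.329+o(1).\qquad∎$$

## 5 Discussion

The Euclidean proofs [5, 13] compare the energies associated with two solutions $\alpha^*$ and $\alpha^{**}$. For a prox-function $d$, that comparison shows that $\langle\alpha^*-\alpha^{**},\nabla d(z_k)\rangle$ converges. When $\nabla d$ is linear, the conclusion passes to averages of the $z_k$, however much they oscillate. For the entropy it concerns $\log z_k$, whereas the algorithm averages $z_k$. Theorem 5 shows that this difference is a real obstruction.

The obstruction comes from the fact noted in [20] that Gibbs distributions are not closed under mixing. For a smooth regularizer, the last term on the left of (6) damps the oscillation. The mixture then approaches a limit of factorized distributions.

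Our results have some limitations. The constants in Theorem 4 depend on the instance, so the theorem does not improve worst case iteration bounds. The regularizer in Theorem 5 is built for the purpose, and we have not tried to minimize the number of nodes. It would be interesting to find the least dimension in which divergence occurs, and to settle convergence for nonsmooth semialgebraic regularizers such as the elastic net.

## Appendix

## A Proof of Lemma 2

(a) The maximum of the linear function $\omega$ over $\mathcal A$ is zero. By linear programming duality there are $\xi\in\mathbb R^p$ and $\beta\in\mathbb R$ with

$$\omega(\alpha)\le\langle\xi,\Psi\alpha-u^*\rangle+\beta\langle r,\alpha\rangle\qquad\text{for all }\alpha\in\mathcal S^n.$$

This implies (a).

(b) Let $V$ be the span of the vectors $\psi^i_y-\psi^i_{y'}$ with $(i,y),(i,y')\in S$, and let $P$ be the orthogonal projection onto $V$. For $\eta\in V$, let $\zeta(\eta)\in\mathcal S^n$ be supported on $S$ with $\zeta(\eta)^i_y\propto e^{\langle\psi^i_y,\eta\rangle}$.

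The Lagrange conditions for maximum entropy on $S$ give $\alpha^\dagger=\zeta(\eta^\dagger)$ for some $\eta^\dagger\in V$. Since $r=0$ on $S$, conditioning each example's distribution in $z_k$ on $S$ gives $\zeta(\eta_k)$, where $\eta_k=-s_kP(w_k-w^*)$.

Let $\omega_i$ be the mass that $z_k$ puts outside $S$ in example $i$. Then $\|z_k-\zeta(\eta_k)\|_1=2\omega(z_k)$ and

$$\kappa_k=Q(\eta_k)-\frac1n\sum_i\log(1-n\omega_i),\qquad Q(\eta):=\mathrm{KL}(\alpha^\dagger\|\zeta(\eta)).$$

Each contribution to $\kappa_k$ is nonnegative, and hence at most $\kappa_0$. So the numbers $1-n\omega_i$ are bounded away from zero, and the logarithmic terms total $O(\omega(z_k))$.

The gradient of $Q$ is $\Psi\zeta(\eta)-u^*$. Its Hessian is the average feature covariance under $\zeta(\eta)$, which is positive definite on $V$. Since $Q$ has the unique minimizer $\eta^\dagger$, the convex set $\{Q\le\kappa_0\}$ is compact, and $Q$ is strongly convex on it. Therefore $d_k:=\eta_k-\eta^\dagger$ satisfies

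$$\|d_k\|\le C\|\nabla Q(\eta_k)\|\le C(\|\bar v_k\|+\omega(z_k)).$$

Let $\Sigma=\nabla^2Q(\eta^\dagger)$. Taylor expansion gives $Q(\eta_k)=O(\|d_k\|^2)$ and

$$\bar v_k=\Sigma d_k+O(\|d_k\|^2+\omega(z_k)),\qquad z_k-\alpha^\dagger=\zeta'(\eta^\dagger)d_k+O(\|d_k\|^2+\omega(z_k)).\tag{13}$$

The claim follows with $B=\zeta'(\eta^\dagger)\Sigma^{-1}P$, or with $B=0$ if $V=\{0\}$. ∎

## B Proof of Theorem 4

(a) We use a second energy, which has an extra factor $s_k$. Its dissipation term plays the same role as the gradient correction in [14].

Let $p_k=s_k\bar x_k$. Then $p_{k+1}=p_k+a_k\bar v_{k+1}$ and $\lambda s_{k+1}\bar g_k=p_k+a_k\bar v_k$. From (5),

$$\lambda s_{k+1}(\kappa_{k+1}-\kappa_k)\le-a_k\langle p_k+a_k\bar v_k,\bar v_{k+1}\rangle-\tfrac12a_k^2\|\bar v_{k+1}-\bar v_k\|^2.$$

Add the identity

$$\tfrac12\|p_{k+1}\|^2-\tfrac12\|p_k\|^2=a_k\langle p_k,\bar v_{k+1}\rangle+\tfrac12a_k^2\|\bar v_{k+1}\|^2.$$

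It follows that $W_k=\lambda s_k\kappa_k+\frac12\|p_k\|^2$ satisfies

$$W_{k+1}\le W_k+\lambda a_k\kappa_k-\tfrac12a_k^2\|\bar v_k\|^2.$$

Bound $\kappa_k$ by Lemma 2(b). Since $a_k\to\infty$, the resulting term $Ca_k\|\bar v_k\|^2$ is eventually at most $\frac14a_k^2\|\bar v_k\|^2$. Summing gives

$$W_{k+1}+\frac14\sum_{l\le k}a_l^2\|\bar v_l\|^2\le C+C\sum_{l\le k}a_l\omega(z_l).$$

By (6), $s_k\langle r,\alpha_k\rangle\le\kappa_0$. So (3), Lemma 1 and Lemma 2(a) give

$$\sum_{l\le k}a_l\omega(z_l)\le a_0+2s_k\omega(\alpha_k)\le C(1+\|p_k\|)\le C(1+\sqrt{W_k}).$$

Thus $W_{k+1}\le C(1+\sqrt{W_k})$, and $W_k$ is bounded. Consequently $\sum_la_l^2\|\bar v_l\|^2$ and $\sum_la_l\omega(z_l)$ are finite.

Boundedness of $W_k$ gives the rates for $\kappa_k$ and for $w(\alpha_k)-w^*=p_k/(\lambda s_k)$. By Lemma 2(b),

$$s_k(\alpha_k-\alpha^\dagger)=Bp_k+O\Big(\sum_{l\le k}a_l\big(\omega(z_l)+\|\bar v_l\|^2\big)\Big)=O(1).$$

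Finally, $p_l$ and $a_l\bar v_l$ are bounded, so

$$\lambda s_k(w_k-w^*)=\sum_{l<k}\tau_l(p_l+a_l\bar v_l)=O(\log k).\tag{14}$$

(b) Entrywise, $\alpha_k\ge(s_1/s_k)z_1$, and $z_1$ is positive. This gives the lower bound on the distance. It also gives the lower bound on the dual gap, which equals $\langle r,\alpha_k\rangle+R(\bar x_k)$. The upper bound on that gap follows from (6).

For the logarithm, take $n=\lambda=1$ and two labels with $(\psi,\ell)=(0,0)$ and $(1,2)$. Then $w^*=u^*=1$, every $\bar v_l$ is negative, and $p_l\le p_1<0$ for $l\ge1$. So the sum in (14) has order $\log k$.

(c) Strict complementarity means that $r>0$ outside $S$. We have $z_k\propto\exp(-s_kr-s_k\Psi^\top(w_k-w^*))$, so (14) gives $\omega(z_k)\le Ce^{-ck^2}$. If $V=\{0\}$, this already bounds $\|z_k-\alpha^\dagger\|_1$.

Otherwise let $t_k=Pp_k/a_k$ and $\gamma_k=a_k^2/(\lambda s_{k+1})$, so that $\gamma_k\to\gamma:=2/(3G^2)$. By (4),

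$$d_{k+1}=d_k-\gamma_k(t_k+P\bar v_k),\qquad t_{k+1}=\frac{a_k}{a_{k+1}}(t_k+P\bar v_{k+1}).$$

The vector $X_k=(d_k,t_k)$ tends to zero by part (a). Using (13), we obtain

$$X_{k+1}=\mathcal MX_k+o(\|X_k\|)+O(e^{-ck^2})$$

for a fixed linear map $\mathcal M$. On an eigenspace of $\Sigma$ with eigenvalue $\sigma\in(0,G^2]$, this map acts by

$$d'=(1-\gamma\sigma)d-\gamma t,\qquad t'=t+\sigma d'.$$

Its determinant is $1-\gamma\sigma\in[\frac13,1)$ and its trace is $2(1-\gamma\sigma)$. So its eigenvalues are complex conjugates of modulus $\sqrt{1-\gamma\sigma}<1$.

In a suitable norm, therefore, $\|X_{k+1}\|\le q\|X_k\|+Ce^{-ck^2}$ for some $q\in(0,1)$ and all large $k$. Now (13) gives $\|z_k-\alpha^\dagger\|_1=O(q^k)$. The function $J(w(\alpha))-D(\alpha)$ is Lipschitz on $\mathcal S^n$ and vanishes at $\alpha^\dagger$, which proves the last assertion. ∎

## C Proof of Lemma 6

We begin with a single passage through a hinge. The calculation is a discrete conservation of energy, in the spirit of Hamiltonian descriptions of acceleration [10]. Write $T,\varepsilon,H,\delta$ for the parameters with index $j$.

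Consider a term $\chi_d(\langle\nu,u\rangle-\beta)$ with $d\in\{H,\delta\}$ and $\|\nu\|\le2$. Put $\xi_k=s_{k+1}(\langle\nu,u_k\rangle-\beta)$, and say that there is *contact* when $\xi_k>0$. Suppose contact starts at a step $k'$ with $s_{k'}\le\frac32T$ and $\xi_{k'}=O(a_{k'})$. Suppose also that no other force acts on the support of $\nu$ during contact. Then $\theta_k=\theta_{k'}-I_k\nu$ on that support, where $I_k$ is the accumulated impulse. Define

$$\Lambda(I)=\sum_{i:\nu^i\ne0}K(\theta^i_{k'}-I\nu^i)+\beta I.$$

**Lemma 8** (Reflection). *Let $m\in[0.6,0.8]$. Suppose that $\Lambda$ is within $o(1)$, in $C^2[0,2]$, of either $K(m-I)$ or $K(m-I)+K(I)$. Let $I^*$ be the positive solution of $\Lambda(I)=\Lambda(0)$. Then contact ends with total impulse $I^*+O(\varepsilon^{11})$, after time $(I^*+o(1))d$. During contact $\xi_k=O(d)$, and the hinge has its full slope $1/d$ except possibly at the first and last steps.*

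*Proof.* The function $\Lambda$ is uniformly strongly convex on $[0,2]$, and $I^*$ is $2m+o(1)$ or $m+o(1)$ respectively. Moreover $\Lambda'\le-c$ on $[0,0.1]$ and $\Lambda'(I^*)\ge c$.

Up to time $2T$ we have $a_k/d=O(\varepsilon^{11})$. By (8),

$$\xi_{k+1}-\xi_k=-a_{k+1}\big(\Lambda'(I_{k+1})+O(\varepsilon^{11})\big).\tag{15}$$

The slope is full when $\xi_k\ge s_{k+1}/d$, and this threshold is $O(\varepsilon^{11}a_k)$. By (15), the slope is therefore full from step $k'+1$ onwards for as long as $I_k\le0.1$.

Let $k''>k'$ be the first index at which the slope is not full or $I_{k''}\ge1.9$. For $k'<k<k''$ we have $I_{k+1}-I_k=a_k/d$. So the elapsed time is $O(d)$, and summing (15) produces a Riemann sum:

$$\xi_k/d=\Lambda(0)-\Lambda(I_k)+O(\varepsilon^{11}),\qquad k'\le k\le k''.$$

Since $\xi_{k''}\ge-O(a_{k''})$, this gives $I_{k''}\le I^*+O(\varepsilon^{11})<1.9$. Hence the slope at $k''$ is not full. It follows that $\xi_{k''}/d=O(\varepsilon^{11})$ and $I_{k''}>0.1$, and thus $I_{k''}=I^*+O(\varepsilon^{11})$. If contact has not ended at $k''$, then (15) gives $\xi_{k''+1}<0$. ∎

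We prove Lemma 6 by induction along the trajectory. We also maintain that, between contacts, the bouncing ball has momentum of magnitude in $[0.6,0.8]$.

**Approach.** If $j+1\le100$, ball $j+1$ has position and momentum zero before stage $j$. Otherwise its velocity has been zero since the end of stage $j-97$. So in stages $j-12,\dots,j-1$,

$$|u^{j+1}|,\ |x^{j+1}|\le2T_{j-97}/T_{j-13}\le T^{-1/2}=\varepsilon^{20}.$$

Here we used $(41/40)^{-13}-(41/40)^{-97}>0.6$.

Let $\sigma=s_{k_{j-1}}$, which is $o(1)T$. In stage $j$ we have $\theta^{j+1}_k=-\varepsilon^5(s_k-\sigma)/\Delta_j$. The next step shows that $\Delta_j=(1+o(1))T$, independently of this ball. Summing (4) gives

$$v^{j+1}_k=-\frac{2\varepsilon^5(s_k-\sigma)}{3\Delta_j}+O(\varepsilon^{15}),\qquad u^{j+1}_k=-\frac{\varepsilon^5(s_k-\sigma)^2}{3\Delta_js_k}+O(\varepsilon^{15}),$$

where the last fraction is read as zero at $k=0$. After time $T/2$ this gives $u_k^{j+1}-v_{k+1}^{j+1}\ge c\varepsilon^5$. The velocity is decreasing, so (8) gives the claimed decrease per step. This proves (a). In particular $b_{j+1}=(\frac13+o(1))\varepsilon_j^5$.

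**Bouncing.** Ball 1 starts with momentum $\log2$, in contact with gravity. For $j\ge2$, ball $j$ leaves its collision moving upwards, between the floor and the gravity threshold. The last step of this proof, applied with $j-1$, shows that the collision term then stays zero.

The ball therefore alternates between an arc, a free descent, a floor contact and a free ascent. The offsets of the two hinges are $\varepsilon^3$ and $b_j=O(\varepsilon_{j-1}^5)=o(1)\varepsilon^4$. Lemma 8 applies to both with $I^*=2m+O(\varepsilon^3)$, where $m$ is the incoming magnitude of the momentum. So each contact reverses the momentum up to an error $O(\varepsilon^3)$.

An arc lasts between $H$ and $2H$. The rest of a cycle takes time $O(\varepsilon^3T+\delta)=o(1)H$. Hence the stage ends by time $T+O(H)$, during a free descent. It contains $O(\varepsilon^{-2})$ cycles, which change the magnitude of the momentum by $O(\varepsilon)$ in total. At its end,

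$$u^j_{k_j}=-b_j+\varepsilon^8+O(\varepsilon^{20}).\tag{16}$$

During an arc, apart from its two end steps, $\theta^j$ moves at a constant rate from $m$ to $-m+o(1)$. Since $m\ge0.6$, we have $|\theta^j|\ge0.3$ for a fraction at least $\frac12-o(1)$ of the arc.

The ball penetrates the floor by $O(\delta/s_k)$. Every floor contact follows an arc, so $s_k\ge H$ there. The penetration is thus $O(\varepsilon^7)$, and it is $O(\varepsilon^9)$ after time $T/2$. For $j\ge2$ we have $s_k\ge T_{j-1}\ge T\varepsilon$, so $u^j\le\varepsilon^3+O(H/s_k)=O(\varepsilon)$. Free descents are monotone. This proves (b).

**Collision.** At step $k_j$, the momenta of balls $j$ and $j+1$ are $-m$ and $-\varepsilon^5$. By (10), $\pi_{j+1}(u)=\langle\nu,u\rangle-\beta$, where

$$\nu=-(1+\varepsilon^4)e_j-e_{j+1},\qquad0\le\beta\le C\varepsilon_{j-1}^5=o(1)\varepsilon^4.$$

Contact begins at step $k_j+1$. In time $O(\delta)$ the positions change by only $O(\varepsilon^9)$. Both balls start about $\varepsilon^8$ above their floors and far below the gravity thresholds, so no other term interferes. Lemma 8 applies with

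$$\Lambda(I)=K\big(-m+(1+\varepsilon^4)I\big)+K(I-\varepsilon^5)+\beta I.$$

Since $K$ is even, $\Lambda(m)-\Lambda(0)=o(1)\varepsilon^4$. The total impulse is therefore $m+o(1)\varepsilon^4$, and the outgoing momenta are

$$\theta^j=(m+o(1))\varepsilon^4,\qquad\theta^{j+1}=m+o(1)\varepsilon^4.$$

Over all stages, the magnitude of the bouncing momentum thus differs from $\log2$ by $O(\sum_i\varepsilon_i)$. For large $T_0$ it stays in $[0.6,0.8]$.

**Retirement.** We must show that the collision does not recur.

Until time $s_{k_j}+H$, ball $j+1$ keeps momentum at least $1/2$, because $H_j/H_{j+1}=o(1)$. Ball $j$ has positive momentum. By (8), the quantity $s_{k+1}\pi_{j+1}(u_k)$ keeps decreasing, so there is no new contact in this period.

During this period ball $j$ starts from a negative position and has velocity at least $c\varepsilon^4$. It therefore rises by at least $c\varepsilon^4H/T=c\varepsilon^6$. This dominates both its $O(\varepsilon^9)$ displacement in the collision and the difference $u^j-x^j=O(\varepsilon^{20})$.

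The level $u^j_{k_j}+c\varepsilon^6$ is negative. Hence $x^j$ and $u^j$ remain above it for as long as the velocity is nonnegative. Meanwhile, the floor estimate for ball $j+1$ gives $u^{j+1}\ge u^{j+1}_{k_j}-C\varepsilon^7$. By (10) and induction on $k$, the function $\pi_{j+1}$ stays negative for the rest of stage $j+1$.

In stage $j+2$, (11) reduces $\theta^j$ linearly to zero. No further force acts on ball $j$ before stage $j+99$. After the collision its velocity therefore lies in $[0,C\varepsilon^4]$. Together with (16), this proves (c). ∎

## D Proof of Lemma 7

**The affine parts.** Let $\Gamma_j=A_j-A_{j+1}$. By (11),

$$\nabla\Gamma_j=2^{-j}\Delta_j^{-1}e_0+O(\varepsilon_j/T_j).$$

The momentum of the timer decreases from 0 towards $-1$, so its velocity is nonincreasing. Its position $u_k^0$ is an average of past velocities, so by (8) it is nonincreasing too.

Between times $T_j/4$ and $T_j/2$ the velocity of the timer drops by at least $c2^{-j}$. Hence, in the window $s_k\in[T_j/2,2T_j]$,

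$$u^0_k-v^0_{k+1}\ge c2^{-j},\qquad u^0_k-u^0_{k+1}\ge c2^{-j}\tau_k.$$

The other coordinates move by $O(\tau_k)$ per step. So in this window $\Gamma_j(u_k)$ decreases by at least $c4^{-j}\tau_k/T_j$ per step. Here $\tau_k$ has order $T_j^{-1/2}$, and by construction $\Gamma_j(u_{k_j-1})=-\Gamma_j(u_{k_j})$.

Outside the window, the timer is at distance at least $c2^{-j}$ from its value at the switch, while all coordinates are bounded by 1. We conclude that $\Gamma_j(u_k)$ is positive for every $k<k_j$ and negative for every $k\ge k_j$, with

$$|\Gamma_j(u_k)|\ge\begin{cases}c4^{-j}T_j^{-3/2}&\text{for all }k,\\c4^{-j}T_j^{-1}&\text{if }s_k\notin[T_j/2,2T_j].\end{cases}\tag{17}$$

Now let $k$ lie in stage $j$, and let $i\ne j$. Telescoping and $N_j\ge0$ give

$$h_j(u_k)-h_i(u_k)\ge\sum_{l=\min\{i,j\}}^{\max\{i,j\}-1}|\Gamma_l(u_k)|-N_i(u_k).\tag{18}$$

We show that $N_i(u_k)$ is either zero or at most half of the sum. The lemma then follows from (17). There are four cases.

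**Near future: $j<i\le j+13$.** By Lemma 6(a), $-b_i\le u_k^i\le\varepsilon_i^3$. So the gravity and floor terms of $N_i$ vanish. For the collision term, put

$$\varepsilon=\varepsilon_{i-1},\qquad X=u_k^{i-1}-u^{i-1}_{k_{i-1}},\qquad Y=u_k^i-u^i_{k_{i-1}},$$

so that $\pi_i(u_k)=-(1+\varepsilon^4)X-Y$. Lemma 6(a), Lemma 6(b) and (16) give the following bounds.

- Until time $T_{i-1}/2$, we have $X\ge-C\varepsilon^7$ and $Y\ge c\varepsilon^5$.
- From then until the last arc of stage $i-1$ begins, we have $X\ge-C\varepsilon^8$. At least time $H_{i-1}$ remains in the stage, so $Y\ge c\varepsilon^7$.
- From the start of that arc onwards, $X\ge0$ and $Y\ge0$.

In each case $\pi_i(u_k)\le0$. Hence $N_i(u_k)=0$.

**Far future: $i\ge j+14$.** Since $\frac{31}{40}(\frac{41}{40})^{11}>1$, we have $\delta_{i-1}\ge T_{j+2}$. Therefore

$$N_i(u_k)\le C/\delta_{i-1}\le C\varepsilon_{j+1}/T_{j+1}.$$

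The sum in (18) contains $|\Gamma_{j+1}(u_k)|\ge c4^{-j}/T_{j+1}$, which is more than twice as large.

**Near past: $i<j\le i+97$.** By Lemma 6(c), the gravity and floor terms of $N_i$ vanish. If $i\ge2$, the same statement and (10) give

$$u_k^{i-1}-u^{i-1}_{k_{i-1}}\ge c\varepsilon_{i-1}^6,\qquad u_k^i-u^i_{k_{i-1}}\ge-\varepsilon_{i-1}^8.$$

So $\pi_i(u_k)<0$, and again $N_i(u_k)=0$.

**Far past: $j\ge i+98$.** Every ball has position $O(\varepsilon_j)$ in stage $j$. For balls $j-2,\dots,j+1$ this follows directly from Lemma 6. For $j-98\le l\le j-3$, ball $l$ has had zero velocity since step $k_{l+2}$, so

$$|u_k^l|\le C\varepsilon_l^4\frac{T_{l+2}}{T_{j-1}}\le C\frac{\varepsilon_{l+3}T_{l+2}}{T_{j-1}}\le C\varepsilon_j.$$

The last step holds because $\varepsilon_tT_{t-1}$ increases with $t$.

All offsets in $N_i$ are nonnegative, so $N_i(u_k)\le C\varepsilon_j/\delta_{i-1}$. Since $(41/40)^{98}>11$, we have $\varepsilon_j\le\varepsilon_i^{11}$. Also $\delta_{i-1}=T_i^{31/41}\ge T_i\varepsilon_i^{10}$. Thus $N_i(u_k)\le C\varepsilon_i/T_i$. The sum in (18) contains $|\Gamma_i(u_k)|\ge c4^{-i}/T_i$, which is more than twice as large. ∎
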